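\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\qed}{\hfill $\square$ \par}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\DT}{\delta_{\mathrm{DT}}}
\newcommand{\nn}[1]{[\![#1]\!]}

\begin{document}

\title{Minimax Analysis of Sparse Signal Recovery\\
with Divergence-Free Estimators\\
over Deterministic Measurement Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For Gaussian measurement matrices, orthogonal approximate message passing (OAMP) with the matched filter and divergence-free estimators follows a scalar recursion with one interference parameter $\beta$.
In this paper, we show that this recursion is a worst-case guarantee over deterministic matrices.
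Suppose that $\|A\|^2\le1+\beta$ and that $A$ essentially shrinks no $k$-sparse vector, where $k$ is a large constant independent of the dimension.
Then a dithered OAMP attains the error given by the recursion, for every i.i.d. prior with finite variance.
In the absence of a first-order transition, this error is the exact minimax risk of the class.
We then pass from small error to exact recovery.
For every matrix with unit columns, $\|A\|^2\le1/\delta$, and coherence slightly smaller than inverse polylogarithmic, basis pursuit recovers randomly signed sparse signals up to the Donoho--Tanner threshold of rate $\delta$.
Every tight frame of such coherence has exactly this threshold.
The proofs use messages whose mean response matrix vanishes exactly at finite size.
\end{abstract}

\section{Introduction}
Let a random signal $x_0\in\R^N$ be observed through
\begin{equation}
y=Ax_0+\omega,\qquad \omega\sim\mathcal N(0,\sigma_0^2I),
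\end{equation}
where $A\in\R^{M\times N}$ is a given deterministic matrix.
We ask what performance can be promised from a few simple properties of $A$.

For i.i.d. Gaussian $A$, approximate message passing (AMP) obeys a scalar state evolution (SE) \cite{DMM,BM}.
Ma and Ping \cite{MP} replaced its Onsager term by divergence-free estimators and obtained OAMP.
Mimura \cite{Mim} studied OAMP with the matched filter on Gaussian matrices by generating functional analysis.
He found by induction that the response function vanishes, which leaves the recursion
\begin{equation}\label{eq:se}
\tau_t^2=\sigma_0^2+\beta v_t,\quad
v_{t+1}=\E\{\eta_t(X+\tau_tZ)-X\}^2
\end{equation}
with $\beta=N/M$.

SE for OAMP is rigorous for rotationally invariant matrices \cite{RSF,Tak}.
It has been extended to matrices with random signs or permutations \cite{DLS,WZF,DSL} and to certain deterministic matrices \cite{GJKP}.
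These extensions assume off-diagonal entries of size $N^{-1/2+o(1)}$.
They concern averages over coordinates after a fixed number of iterations, so they do not decide whether a signal is recovered exactly.

Exact recovery by basis pursuit has a sharp threshold for Gaussian matrices \cite{Don} and for matrices with independent entries \cite{BLM,OT}.
Experiments show the same threshold for partial Hadamard matrices \cite{DT} and for many deterministic frames \cite{MJGD}.
To our knowledge this has not been proved.
The general guarantees in terms of coherence and spectral norm allow only of order $N/(\|A\|^2\log N)$ nonzero entries \cite{Tro,CP}.

In this paper, we prove that (\ref{eq:se}) governs the \emph{worst} matrix in large deterministic classes.
Theorem~\ref{th:mse} needs only a bound on the spectral norm and a restricted eigenvalue of constant order. It assumes no incoherence.
Theorem~\ref{th:bp} removes the factor $\log N$ from the guarantee for basis pursuit and finds the best constant, under a coherence condition somewhat stronger than that of \cite{CP}.
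For real tight frames and random signs, it proves the universality observed in \cite{DT,MJGD}.

Section II gives the definitions.
Section III states and proves the theorems, using one lemma that is proved in the Appendix.
Section IV discusses their scope, and Section V is a summary.

\section{Preliminaries}
We write $K=A^\top A$.
The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_{\max}$ is the largest modulus of an entry.
For a random vector $w$, put $\nn{w}^2=N^{-1}\E\|w\|^2$.
The variable $Z$ is standard Gaussian and independent of the others.
A function is \emph{smooth} if its derivatives of orders one to three are bounded and continuous.

\subsection{Divergence-Free Estimators}
Let $X$ follow the prior, with $0<\Var X<\infty$, and let $\beta>0$.

\begin{definition}
At noise level $\tau$, a function $\eta$ is \emph{divergence-free} if $\E\eta'(X+\tau Z)=0$, and \emph{unbiased} if $\E\eta(X+\tau Z)=\E X$. \qed
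\end{definition}

Let $m(\gamma)$ be the minimum mean squared error of $X$ given $\sqrt\gamma X+Z$.
Following \cite{MP}, take $\eta(r)=(g(r)-br)/(1-b)$, where $g$ is the posterior mean and $b=\E[Zg(X+\tau Z)]/\tau$.
This function is unbiased and divergence-free, and (\ref{eq:se}) becomes
\begin{equation}\label{eq:opt}
\tau_t^2=\sigma_0^2+\beta v_t,\qquad
\frac1{v_{t+1}}=\frac1{m(\tau_t^{-2})}-\frac1{\tau_t^2},
\end{equation}
with $v_0=\Var X$.
The derivative $-m'$ is the mean square of the posterior variance \cite{GWSV}, so $-m'\ge m^2$.
Hence $1/m(\gamma)-\gamma$ is nondecreasing and $v_t$ is nonincreasing. Put
\[
\mathcal E=\lim_{t\to\infty}m(\tau_t^{-2}).
\]
We can approximate $g$ in $L^2$ by smooth functions and add a constant to $\eta$.
Thus smooth, unbiased, divergence-free functions follow (\ref{eq:opt}) as closely as we wish for finitely many steps.

\begin{definition}\label{def:U}
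Let $\sigma_0>0$. There is \emph{no first-order transition} if
\begin{equation}\label{eq:fp}
\frac1\gamma=\frac1s+\beta v,\qquad
\frac1v=\frac1{m(\gamma+\ell)}-\gamma
\end{equation}
has a unique positive solution at each point $(s,\ell)$ of the path
$\{0<s\le\sigma_0^{-2},\ell=0\}\cup\{s=\sigma_0^{-2},\ell\ge0\}$. \qed
\end{definition}

\subsection{Algorithms}
\begin{definition}
\emph{Dithered OAMP} starts from $x^0_i=\E X$ and iterates
\begin{equation}\label{eq:alg}
r^t=x^t+W(y-Ax^t)+d^t,\qquad x^{t+1}=\eta_t(r^t).
\end{equation}
Here $W$ is deterministic, $\eta_t$ acts entrywise, and $(d^t)$ is a centered Gaussian process independent of the data. \qed
\end{definition}

\emph{Basis pursuit} (BP) minimizes $\|x\|_1$ subject to $Ax=Ax_0$.
A \emph{random signal of density} $\rho\in(0,1)$ has each index in its support independently with probability $\rho$.
Its signs are independent and uniform, and its magnitudes are arbitrary.
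The Donoho--Tanner threshold is \cite{Don,DMM}
\begin{equation}\label{eq:dt}
\DT(\rho)=\min_{\lambda\ge0}\bigl\{\rho(1+\lambda^2)+(1-\rho)\E(|Z|-\lambda)_+^2\bigr\}.
\end{equation}

\subsection{Classes of Matrices}
\begin{definition}
The class $\mathcal A(k,\beta)$ consists of all matrices, of any size, such that $\|A\|^2\le1+\beta$ and
$\|Av\|^2\ge(1-1/k)\|v\|^2$ for every $k$-sparse $v$. \qed
\end{definition}

\begin{definition}
A sequence of matrices with $N\to\infty$ is \emph{incoherent} if $\|K-I\|_{\max}\le\mu$, where
\begin{equation}\label{eq:mu}
\log(1/\mu)/(\log\log N)^3\to\infty .
\end{equation}
A \emph{tight frame} is a matrix with $AA^\top=(N/M)I$. \qed
\end{definition}

Any $\mu=N^{-c}$ with $c>0$ satisfies (\ref{eq:mu}).
When $M$ is proportional to $N$, incoherent tight frames include equiangular tight frames and unions of mutually unbiased bases.
With high probability they also include rescaled random row selections of Hadamard, cosine, and Haar orthogonal matrices.

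\section{Analysis}
\subsection{Main Results}
\begin{theorem}\label{th:mse}
Let the entries of $x_0$ be i.i.d. copies of $X$, and let $\sigma_0\ge0$.

(a) For each $\epsilon>0$ there are integers $k,T$ and smooth $\eta_0,\dots,\eta_T$, all but the last divergence-free, with the following property.
Every $A\in\mathcal A(k,\beta)$ admits $W$ and a dither for which
\[
N^{-1}\E\|x^{T+1}-x_0\|^2\le\mathcal E+\epsilon .
\]

(b) If there is no first-order transition, then
\[
\lim_{k\to\infty}\ \sup_{A\in\mathcal A(k,\beta)}\ \inf_{\hat x}\ N^{-1}\E\|\hat x(y)-x_0\|^2=\mathcal E,
\]
where the infimum is over all estimators. \qed
\end{theorem}

\begin{theorem}\label{th:bp}
Let $A$ be incoherent, and let $x_0$ be a random signal of density $\rho$.

(a) Assume one of the following.
\begin{itemize}
\item Spectral norm: $\|A\|^2\le1+\beta$.
\item Frame potential: $\sum_{j\ne i}K_{ij}^2\le\beta$ for all $i$, $\|A\|=O(1)$, and the off-diagonal entries of $K^2$ are $O(\mu)$.
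\end{itemize}
If $\DT(\rho)<1/(1+\beta)$, then $x_0$ is the unique solution of BP with probability tending to one.

(b) Let $A$ be a tight frame with $M/N\to\delta\in(0,1)$.
Then this probability tends to one if $\DT(\rho)<\delta$, and to zero if $\DT(\rho)>\delta$. \qed
\end{theorem}

Tight frames satisfy both hypotheses of (a) whenever $1+\beta\ge N/M$.
By (b), the constant in (a) is therefore the best possible.

\subsection{Messages with Vanishing Response}
Let $B,Q,Q_0$ be $N\times N$ matrices of norm $O(1)$, with $Q,Q_0\succeq0$, such that
\begin{equation}\label{eq:H}
B,\qquad BB^\top+Q-\beta I,\qquad Q_0-\sigma^2I
\end{equation}
have all entries $O(\mu)$.
Let $\xi,\xi_1,\dots,\xi_N$ be independent standard Gaussian vectors in $\R^2$.
Let $f_0(\xi)$ and $f_t(\xi,h)$, $1\le t\le T$, be smooth with derivative bounds $O(1)$.
For $0<\kappa\le1$, define recursively a centered Gaussian process $(Z^t)$ independent of $\xi$:
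\begin{gather*}
Y^0=f_0(\xi),\qquad Y^t=f_t(\xi,Z^{t-1}),\\
C^0_{ts}=\E Y^tY^s,\quad C=C^0+\kappa^2I,\quad
\E Z^tZ^s=\sigma^2+\beta C_{ts}.
\end{gather*}
Assume that $\Var Z^t=O(1)$ and
\begin{equation}\label{eq:df}
\E Y^t=0,\qquad \E\,\partial_hf_t(\xi,Z^{t-1})=0 .
\end{equation}
Let $z^0,\dots,z^T$ be linear functions of a standard Gaussian vector $\zeta'$, independent of the $\xi_i$, with
$\Cov(z^t,z^s)=Q_0+C_{ts}Q$.
We use two limits.
\begin{itemize}
\item[(F)] $T$ and $\kappa$ are fixed, $p=2$, $\mu\to0$, and $N$ is arbitrary.
\item[(G)] $N\to\infty$, $T=O(\log\log N)$, $\kappa=1/\log N$, $p=2\lceil\log N\rceil$, and (\ref{eq:mu}) holds.
\end{itemize}

\begin{lemma}\label{lem:core}
In either limit there are centered random vectors $q^t$ such that, with $h^t=Bq^t+z^t$, the following hold eventually and uniformly in $i,s,t$.

(a) $\Cov(q^t,q^s)=C_{ts}I$ and $\Cov(q^t,\zeta')=0$.

(b) $\|q_i^t-f_t(\xi_i,h_i^{t-1})\|_{L^p}=O(\kappa\sqrt p)$, with a constant independent of $\kappa$.

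(c) $\|h_i^t-h_i^s\|_{L^p}^2\le p\{\E(Z^t-Z^s)^2+\kappa^2\}$.

(d) $\E\psi(\xi_i,h_i^t)-\E\psi(\xi,Z^t)\to0$ for each fixed $C^2$ function $\psi$ whose Hessian grows at most linearly.

(e) In (G), $h^t$ is an $N^{o(1)}$-Lipschitz function of a standard Gaussian vector that contains all $\xi_i$ and $\zeta'$. \qed
\end{lemma}

The proof is in the Appendix.
The vectors $q^t$ serve only in the analysis, and the algorithm (\ref{eq:alg}) does not compute them.
Below we write $\xi=(a,a')$ and $\xi_i=(a_i,a_i')$.

\subsection{Proof of Theorem \ref{th:mse}(a)}
Choose smooth, unbiased, divergence-free $\eta_0,\dots,\eta_{T-1}$ and a smooth $\eta_T$ for which (\ref{eq:se}) gives $v_{T+1}\le\mathcal E+\epsilon/2$.
Suppose that no $k$ works.
Then there are $A_n\in\mathcal A(k_n,\beta)$, with $k_n\to\infty$, on which every choice of $W$ and dither fails.
We omit the index $n$.

(i) \emph{Local and flat matrices.}
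Call a sequence of matrices \emph{sparse} if its entries, and the number of nonzero entries in each row and column, are bounded.
Call $Y$ \emph{local} if for each $\nu>0$ there is a sparse $Y'$ with $\limsup\|Y-Y'\|_F^2/N\le\nu$.
Call $E$ \emph{flat} if, for each $\nu>0$, only $o(N)$ entries exceed $\nu$ in modulus.
Approximation by $Y'$ gives three facts.
\begin{enumerate}
\item If $Y$ is local, $\|E\|_{\max}\to0$, and $\|E\|_F^2=O(N)$, then $\langle Y,E\rangle=o(N)$.
\item If $Y$ is local and $E$ is flat with bounded norm, then $YE$ and $EY$ are flat.
\item If $Y$ is symmetric and local and $u$ is Lipschitz, then $u(Y)$ is local. If $u\ge0$, its approximants can be taken to be squares of sparse symmetric matrices.
\end{enumerate}
For the last fact, take $Y'$ symmetric and use $\|u(Y)-u(Y')\|_F\le\mathrm{Lip}(u)\|Y-Y'\|_F$.
Then approximate $u$, or $\sqrt u$, by a polynomial on the bounded spectrum of $Y'$.

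Let $K^{(j)}$ keep the entries of $K$ of modulus above $1/j$. It is sparse.
Along a subsequence, $\|K^{(j)}\|_F^2/N$ converges for every $j$, and the limits increase to a finite value.
If $j_n\to\infty$ slowly enough, $L_0=K^{(j_n)}$ is therefore local, and $\|K-L_0\|_{\max}\to0$.

For $Y=(I-L_0)_+$, facts 1 and 3 give
\[
\|Y\|_F^2=\langle Y,I-L_0\rangle=\langle Y,I-K\rangle+o(N).
\]
If $S$ is sparse and symmetric, its columns are eventually $k_n$-sparse, so $\langle S^2,I-K\rangle\le\|S\|_F^2/k_n=o(N)$.
Thus $\|Y\|_F^2=o(N)$.
For $Y=(L_0-(1+\beta)I)_+$ we similarly have
$\|Y\|_F^2=\langle Y,K-(1+\beta)I\rangle+o(N)\le o(N)$.
Let $L$ be $L_0$ with its eigenvalues clipped to $[1,1+\beta]$.
Then $L-K$ is flat, and $\Theta=L^{-1}$ is local with $0\prec\Theta\preceq I$.

(ii) \emph{The linear estimator.}
Put $W=\Theta A^\top$ and
\begin{align*}
B&=I-WA=\Theta(L-K),\\
Q&=\Theta\{(1+\beta)K-K^2\}\Theta+(1+\beta)(I-\Theta)\succeq0,\\
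Q_0&=\sigma_0^2(WW^\top+I-\Theta)\succeq0 .
\end{align*}
Since $WW^\top=\Theta K\Theta=\Theta-B\Theta$, we obtain
\begin{align*}
BB^\top+Q-\beta I&=B+B^\top-(1+\beta)B\Theta,\\
Q_0-\sigma_0^2I&=-\sigma_0^2B\Theta .
\end{align*}
So the three matrices in (\ref{eq:H}) are flat, with $\sigma=\sigma_0$.
For some $\mu\to0$, their entries are at most $\mu$ outside a set $\mathcal J$ of $o(N)$ rows.

(iii) \emph{Comparison with Lemma \ref{lem:core}.}
Write $x_{0,i}=F(a_i)$, and choose a smooth $\tilde F$ with $\|F(a)-\tilde F(a)\|_{L^2}\le\nu$.
Put $f_0=\E\tilde F(a)-\tilde F(a)$ and
\[
f_{t+1}(\xi,h)=\eta_t(\tilde F(a)+h)-\tilde F(a)-c_t-c_t'h,
\]
where $c_t,c_t'$ enforce (\ref{eq:df}).
By induction, $\Var Z^t\to\tau_t^2$ and $c_t,c_t'\to0$ as $\kappa,\nu\to0$.
Choose the dither with
\[
\Cov(d^t,d^s)=\sigma_0^2(I-\Theta)+C_{ts}Q .
\]
Then $z^t=W\omega+d^t$ has the covariance required above.
With $e^t=x^t-x_0$, the algorithm satisfies $r^t-x_0=Be^t+z^t$.

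Let $\Pi$ set the coordinates in $\mathcal J$ to zero.
Apply Lemma~\ref{lem:core} in the limit (F) to
\[
\Pi B,\quad \Pi Q\Pi+\beta(I-\Pi),\quad \Pi Q_0\Pi+\sigma_0^2(I-\Pi),
\]
replacing $z^t$ on $\mathcal J$ by independent Gaussian variables of the required covariance.
We choose $\zeta'$ so that it also generates $\omega$.
The vector $h^t-Bq^t-z^t$ is supported on $\mathcal J$, and its entries have bounded variances by (a). Hence
\[
\nn{r^t-x_0-h^t}\le\|B\|\,\nn{e^t-q^t}+o(1).
\]
By (b), $\nn{e^0-q^0}\le\nu+O_\nu(\kappa)$ and
\begin{align*}
\nn{e^{t+1}-q^{t+1}}\le{}&\mathrm{Lip}(\eta_t)(\nn{r^t-x_0-h^t}+\nu)+\nu\\
&+|c_t|+|c_t'|\,\nn{h^t}+O_\nu(\kappa).
\end{align*}
All these differences vanish as $n\to\infty$, then $\kappa\to0$, then $\nu\to0$.
By (d), $\nn{x^{T+1}-x_0}^2\to v_{T+1}$ in the same order of limits.
This contradicts the choice of $A_n$. \qed

\subsection{Proof of Theorem \ref{th:mse}(b)}
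We use an area argument of the type in \cite{MT}.
Put $\delta=1/(1+\beta)$ and take incoherent tight frames with $M=\lceil\delta N\rceil$.
By Gershgorin's theorem they eventually belong to every $\mathcal A(k,\beta)$.
Let the noise variance be $1/s$, and reveal also $\sqrt\ell\,x_{0,i}+a_i'$ for each $i$.
Let $J_N(s,\ell)$ be the mutual information per entry, and let $\hat x$ be the posterior mean.
The I-MMSE identity \cite{GSV} states that
\[
2\partial_\ell J_N=\nn{\hat x-x_0}^2,\qquad
2\partial_sJ_N=\nn{A(\hat x-x_0)}^2 .
\]
Both are at most $(1+\beta)\Var X$.

Let $(\gamma,v)$ solve (\ref{eq:fp}).
The proof of (a) is unchanged when $\eta_t$ takes the side observation as a second argument. It gives
$\limsup2\partial_\ell J_N\le m(\gamma+\ell)$.
In that proof, $x^T-x_0$ is close to $q^T$, which is uncorrelated with $\omega$ and has covariance close to $vI$.
The estimate $by+(1-b)Ax^T$ of $Ax_0$ therefore has error close to $b^2\delta/s+(1-b)^2v$.
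Minimizing over $b$ gives
$\limsup2\partial_sJ_N\le v/(1+sv/\delta)$.

Put $\mathcal I(\gamma)=\frac12\int_0^\gamma m$ and
\[
\Phi=\mathcal I(\gamma+\ell)-\tfrac12\log(1+\gamma v)+\tfrac\delta2\log(1+sv/\delta).
\]
Equations (\ref{eq:fp}) say that $\partial_\gamma\Phi=\partial_v\Phi=0$.
Along the path of Definition~\ref{def:U}, $\gamma$ and $v$ are monotone, and they are continuous by uniqueness. Thus
\[
2\,d\Phi=\frac{v}{1+sv/\delta}\,ds+m(\gamma+\ell)\,d\ell .
\]
Also $\Phi\to0$ as $s\to0$.
Since $\gamma\le s$ and $v\le m(\ell)$, we have $\Phi-\mathcal I(\ell)\to0$ as $\ell\to\infty$.

Fix $s=\sigma_0^{-2}$ and $0<\ell_0<\ell_1$.
Let $R_N$ be the Bayes risk at $\ell=0$, which bounds the risk at all $\ell$.
Integration along the path and Fatou's lemma give
\begin{align*}
\mathcal I(\ell_1)\le J_N(s,\ell_1)\le{}&\Phi(s,0)+\tfrac12\ell_0R_N\\
&+\Phi(s,\ell_1)-\Phi(s,\ell_0)+o(1).
\end{align*}
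Let $N\to\infty$, then $\ell_1\to\infty$, divide by $\ell_0$, and let $\ell_0\to0$.
We obtain $\liminf R_N\ge\mathcal E$. \qed

\subsection{Proof of Theorem \ref{th:bp}}
We first construct vectors in a given subspace with control of every coordinate.
Write $\mathbf a=(a_1,\dots,a_N)$.

\begin{lemma}\label{lem:sub}
Let $B,Q$ satisfy the hypotheses around (\ref{eq:H}), with $\mu$ as in (\ref{eq:mu}).
Let $\varphi(a,h)$ be smooth, put $\alpha=\E\partial_h\varphi$, and assume
\begin{equation}\label{eq:phi}
\E\varphi=0,\quad
\max\{\E\varphi^2,\E(\partial_h\varphi)^2\}<\alpha^2(1+\beta)/\beta,
\end{equation}
with all functions evaluated at $(a,Z)$.
Then there are a random vector $h$ and a vector $w(\mathbf a)$ in the range of $I-B$ such that
\[
\E\max_i\bigl|w_i-\E[\varphi(a_i,h_i)\mid\mathbf a]\bigr|\to0 .
\]
Moreover, $N^{-1}\sum_i\psi(a_i,h_i)\to\E\psi(a,Z)$ in $L^2$ for every smooth $\psi$. \qed
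\end{lemma}

\emph{Proof.}
The function $f=h-\varphi/\alpha$ is centered and divergence-free.
By (\ref{eq:phi}), $\beta\E f^2$ and $\beta\E(\partial_hf)^2$ are at most some $b\in(0,1)$.
Apply Lemma~\ref{lem:core} in the limit (G), with $f_0=f(a,a')$, $f_t=f(a,h)$,
\[
\sigma^2=1-\beta(\E f^2+\kappa^2),\qquad Q_0=\sigma^2I .
\]
Every $Z^t$ then has variance one.
For jointly Gaussian standard variables $Z,Z'$, the Hermite expansion and the inequality $1-r^j\le j(1-r)$ for $|r|\le1$ give
\[
\E\{f(a,Z)-f(a,Z')\}^2\le\E(\partial_hf)^2\,\E(Z-Z')^2 .
\]
Hence $u_t=\E(Z^t-Z^{t-1})^2$ satisfies $u_1\le4$ and $u_{t+1}\le bu_t+2\beta\kappa^2$.
So $u_T=O(\kappa^2)$ for some $T=O(\log\log N)$.

Put $h=h^{T-1}$. Entrywise,
\begin{align*}
\varphi(\mathbf a,h)/\alpha={}&(B-I)q^T+z^T\\
&+(h^{T-1}-h^T)+\{q^T-f(\mathbf a,h)\}.
\end{align*}
By (b) and (c), each entry of the second line has $L^p$ norm $O(1/\sqrt{\log N})$.
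The same holds for the largest entry, because $N^{1/p}=O(1)$.
Since $\E[z^T\mid\mathbf a]=0$, we may take $w=\alpha(B-I)\E[q^T\mid\mathbf a]$.
The last claim follows from (d), (e), and the Gaussian Poincar\'e inequality. \qed

(i) \emph{An approximate dual certificate.}
Put $B=I-K$.
Under the spectral norm hypothesis take $Q=(1+\beta)K-K^2$, so that $B^2+Q-\beta I=(1-\beta)B$.
Under the other hypothesis take $Q$ diagonal, with $Q_{ii}=\beta-\sum_{j\ne i}K_{ij}^2$.
In both cases $B,Q$ are admissible in Lemma~\ref{lem:sub}.

Choose $\rho_1\in(\rho,1)$ with $\DT(\rho_1)<1/(1+\beta)$.
Let $s(a)=\mathrm{sign}(a)1\{|a|>a_*\}$, where $\Pr(|a|>a_*)=\rho_1$.
Then $s_i=s(a_i)$ is a random sign pattern of density $\rho_1$. Call its support $S_1$.
Let $\lambda>0$ attain (\ref{eq:dt}) at $\rho_1$, so that
\begin{equation}\label{eq:stat}
\rho_1\lambda=(1-\rho_1)\E(|Z|-\lambda)_+ .
\end{equation}
Let $\varphi_*(a,h)$ equal $\lambda s(a)$ if $s(a)\ne0$, and $h$ clipped to $[-\lambda,\lambda]$ otherwise.
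Then $\E(Z-\varphi_*)^2=\DT(\rho_1)$, and (\ref{eq:stat}) says $\E\varphi_*(Z-\varphi_*)=0$.
With Gaussian integration by parts,
\begin{equation}\label{eq:id}
\E\varphi_*^2=\E\partial_h\varphi_*=\E(\partial_h\varphi_*)^2=1-\DT(\rho_1).
\end{equation}
Thus $\varphi_*$ satisfies (\ref{eq:phi}).

Replace it by $\varphi=\lambda\chi(a)+(1-|\chi(a)|)c(h)$.
Here $\chi$ is an odd smooth approximation of $s$, with $0\le\chi\le1$ on $[0,\infty)$, which vanishes near zero and equals $s$ for $|a|>a_*$.
The function $c$ is odd and smooth, $|c|\le\lambda$, and $c,c'$ approximate the clipping function and its derivative in $L^2$.
Then (\ref{eq:phi}) still holds.

The vector $u=\lambda^{-1}\E[\varphi(\mathbf a,h)\mid\mathbf a]$ equals $s$ on $S_1$, and $\|u\|_\infty\le1$.
The vector $w$ of Lemma~\ref{lem:sub} is orthogonal to $\ker A$.
Let $\mathcal V=\{v\in\ker A:\|v\|_1\le1\}$ and
\[
F=\max_{v\in\mathcal V}\bigl\{\langle s,v\rangle-\|v_{S_1^c}\|_1\bigr\}\ge0 .
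\]
The expression in braces is at most $\langle u,v\rangle=\langle u-w/\lambda,v\rangle$. Therefore
\begin{equation}\label{eq:F}
\E F\to0 .
\end{equation}

(ii) \emph{No null vector concentrates on the support.}
We may assume $\ker A\ne\{0\}$.
Obtain the true support $S$ by keeping each index of $S_1$ with probability $\theta=\rho/\rho_1$.
Let $b_i$ indicate that $i$ is kept. We claim that
\begin{equation}\label{eq:con}
\E\max_{v\in\mathcal V}\Bigl\{\sum_{i\in S_1}(b_i-\theta)|v_i|-\|v_{S_1^c}\|_1\Bigr\}\le\E F .
\end{equation}
Condition on $S_1$.
The variables $b_i-\theta$ are independent, centered, and lie in $[-1,1]$.
By convexity, replacing them by uniform signs cannot decrease the expectation.
Next, replacing $|v_i|$ by $v_i$ in the sum, one index at a time, cannot decrease it either.
Indeed, the average over one sign is half a maximum over pairs $(v,v')$, and $|v_i|-|v_i'|\le|v_i-v_i'|$.
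This is the contraction principle \cite{LT}, and it proves (\ref{eq:con}).

Let $\nu=\min\{\|v_{S^c}\|_1:v\in\ker A,\ \|v\|_1=1\}$.
At the minimizer, the braces in (\ref{eq:con}) are at least $1-\theta-2\nu$. Hence
\[
\Pr\{\nu\le(1-\theta)/4\}\le2\E F/(1-\theta).
\]

(iii) \emph{Exact recovery.}
If $x_0$ is not the unique solution, some $v\in\ker A$ with $\|v\|_1=1$ satisfies $\langle s_S,v_S\rangle\ge\|v_{S^c}\|_1$.
Choose such a $v$ as a function of $(S,s_S)$ whenever one exists.
Given $(S,s_S)$, each $i\notin S$ lies in $S_1$ with probability $\pi=(\rho_1-\rho)/(1-\rho)$ and then has a uniform sign. So
\[
\E[F\mid S,s_S]\ge\langle s_S,v_S\rangle-(1-\pi)\|v_{S^c}\|_1\ge\pi\nu .
\]
The failure probability is thus at most $(2+4/\pi)\E F/(1-\theta)$.
By (\ref{eq:F}) this proves (a), and with it the first half of (b).

(iv) \emph{Failure for tight frames.}
Let $\delta<\DT(\rho)$ and $\delta_N=M/N$.
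The matrix $K'=(I-\delta_NK)/(1-\delta_N)$ is a multiple of the projection onto $\ker A$, and $\|K'-I\|_{\max}=O(\mu)$.
Choose $\beta'$ with $\delta<\beta'/(1+\beta')<\DT(\rho)$.
Eventually $\|K'\|\le1+\beta'$, so Lemma~\ref{lem:sub} applies to $B=I-K'$ and $\beta'$ as in (i).

Now define $s$ and $\varphi_*$ at density $\rho$, and put $\varphi=h-\varphi_*-\epsilon s(a)$.
For $\epsilon=0$, the three moments in (\ref{eq:id}), computed for $\varphi$, equal $\DT(\rho)$.
So (\ref{eq:phi}) holds with $\beta'$ for small $\epsilon>0$.
Let $l(a,u)=s(a)u+(1-|s(a)|)|u|$.
By (\ref{eq:stat}), $\E l(a,\varphi)=-\epsilon\rho<0$.
Both properties survive when $\varphi$ is replaced by a compactly supported smooth function that is odd in $(a,h)$ and close to it in $L^2$ together with its $h$-derivative.

The bounded function $l(a,\varphi(a,h))$ is continuous off two lines.
It therefore has a smooth majorant $\psi$ with $\E\psi<0$.
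Since $l$ is convex and $1$-Lipschitz in $u$, Lemma~\ref{lem:sub} gives $w\in\ker A$ with
$N^{-1}\sum_il(a_i,w_i)\le\E\psi+o(1)$ in probability.
This sum is the derivative of $\|\cdot\|_1$ at $x_0$ in the direction $w$.
Hence $x_0$ is not a minimizer, with probability tending to one. \qed

\section{Discussion}
On a Gaussian matrix, (\ref{eq:opt}) with $\beta=N/M$ is worse than the SE of Bayes-optimal AMP.
Theorem~\ref{th:mse} identifies what this recursion measures.
It is the performance of a tight frame of rate $1/(1+\beta)$, and every matrix in $\mathcal A(k,\beta)$ can match it.
For $\sigma_0=0$ we have $\mathcal E=0$ when $\gamma m(\gamma)<1/(1+\beta)$ for all $\gamma$.
This is the recovery condition of Bayes-optimal AMP on a Gaussian matrix of that rate.
A condition on a bounded number of columns thus guarantees small error at linear sparsity.

The dither is what allows a single recursion to cover the whole class.
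The interference $Bq^t$ may be correlated between coordinates and may have unequal variances.
The dither fills its covariance up to a multiple of the identity, apart from small entries.
For BP it disappears when we take the conditional expectation.

Dual certificates were built from AMP in \cite{BLM}, and inexact certificates were used in \cite{Gro}.
Those arguments are completed by singular value bounds.
Here $O(\log\log N)$ iterations make the certificate accurate in every coordinate, and steps (ii) and (iii) replace such bounds.

Several questions are not settled.
The constant $k$ comes from compactness and is not explicit.
In the presence of a first-order transition we prove only the upper bound of Theorem~\ref{th:mse}.
We do not know whether the hypothesis on $K^2$ can be dropped from the frame potential condition, and we do not claim that (\ref{eq:mu}) is optimal.
Some rate is necessary for exact recovery.
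In a direct sum of redundant frames with $o(\log N)$ columns each, some block lies entirely in the support with high probability, and BP fails.

\section{Summary}
We have shown that the scalar recursion for divergence-free estimators is attainable on every matrix with bounded spectral norm and a restricted eigenvalue of large constant order.
Without a first-order transition it gives the minimax risk of this class.
For incoherent matrices, the same construction yields exact recovery by basis pursuit up to the Donoho--Tanner threshold, and tight frames attain this threshold exactly.

\appendix
We prove Lemma~\ref{lem:core}.
The induction follows the idea of vanishing response in \cite{Mim}, with a matrix in place of the scalar response.
The Gaussian approximation uses the second-order Poincar\'e method \cite{Cha,NP}.

\subsection{Gaussian Tools}
Let $g,g'$ be independent standard Gaussian vectors.
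For $p\ge2$, the Poincar\'e inequality \cite{Pis} is
\begin{equation}\label{eq:P}
\|F-\E F\|_{L^p}\le c\sqrt p\,\bigl\|\|\nabla F\|\bigr\|_{L^p}.
\end{equation}
The operator $(\mathcal Tu)(g)=\int_0^1\E_{g'}u(sg+\sqrt{1-s^2}g')\,ds$ is a contraction on $L^p$.
The covariance identity \cite{NP} is
\begin{equation}\label{eq:S}
\Cov(F,F')=\E\Gamma(F,F'),\quad
\Gamma(F,F')=\langle\mathcal T\nabla F,\nabla F'\rangle .
\end{equation}
If $X(g)\in\R^n$ has $\|X_b\|_{L^p}\le\epsilon<1$ for all $b$, then
\begin{align}
\bigl\|\|X\|_\infty\bigr\|_{L^p}&\le n^{1/p}\epsilon,\label{eq:M1}\\
\bigl\|\|X\|_\infty\bigr\|_{L^2}&\le\sqrt\epsilon+\Bigl(\frac{2\E\|\nabla X\|_F^2}{\log(1/\epsilon)}\Bigr)^{1/2}.\label{eq:M2}
\end{align}
For (\ref{eq:M2}), note that $u=(|X_b|-\sqrt\epsilon)_+$ is nonzero with probability at most $\epsilon$.
Jensen's inequality and the logarithmic Sobolev inequality give
$\log(1/\epsilon)\E u^2\le\mathrm{Ent}(u^2)\le2\E\|\nabla X_b\|^2$.
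Now sum over $b$.

\subsection{Construction}
Let $\zeta=(\zeta',\zeta'')$, where $\zeta''$ consists of $(T+1)N$ new standard Gaussian variables.
Put $g=(\xi_1,\dots,\xi_N,\zeta)$ and
\[
y^{-1}=\zeta,\qquad y_i^t=f_t(\xi_i,h_i^{t-1}).
\]
In this Appendix, $y$ denotes the stack of these vectors.
An index $c=(i,t)$ of $y$ with $t\ge0$ is a \emph{gate} at \emph{site} $i$, and $c^-=(i,t-1)$.

Suppose that each $h^s$, $s<t$, is a deterministic affine function of $y^{-1},\dots,y^s$.
Add an external field $\theta^s$ to each $y^s$, $s\ge-1$, keeping these affine maps fixed.
At $\theta=0$ put $P=\partial y/\partial\theta$ and $R=\partial h/\partial\theta$.
Then $P=I+DR$, where row $c$ of $D$ has the single entry $D_c=\partial_hf_t$ in column $c^-$.
The rows of $D$ at times $-1$ and $0$ vanish. Define
\begin{gather*}
G=\E P-I,\qquad \tilde y=(I+G)^{-1}(y-\E y),\\
\tilde P=(I+G)^{-1}P .
\end{gather*}
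The matrix $G$ is strictly block lower triangular, so earlier blocks do not change as $t$ grows.
We have $\E\tilde P=I$, that is, the mean response of $\tilde y$ to the past is zero.
In particular, integration by parts gives $\Cov(\tilde y^s,\zeta)=0$ for $s\ge0$.

We next correct the covariance.
In this paragraph $\tilde y$ is restricted to the gates of time at most $t$.
Let $U$ be the lower triangular Cholesky factor of $C$, tensored with $I$, so that $\|U^{-1}\|\le1/\kappa$. Put
\[
\Delta=\Cov(\tilde y)-C^0\otimes I,\qquad \hat\Delta=U^{-1}\Delta U^{-\top}.
\]
Let $E_s=[\hat\Delta_{s0},\dots,\hat\Delta_{s,s-1},\frac12\hat\Delta_{ss}]$, $\vartheta=\kappa^2/(T+1)$, and
\[
H_s=\{(1+\kappa^2)I+\vartheta^{-1}E_sE_s^\top\}^{-1/2}.
\]
For any block vector $x$,
\[
x^\top\hat\Delta x=2\sum_sx_s^\top E_sx_{\le s}
\le\vartheta^{-1}\sum_s\|E_s^\top x_s\|^2+\kappa^2\|x\|^2 .
\]
Hence $\Cov(U^{-1}\tilde y)\preceq I+\hat\Delta\preceq\mathrm{diag}(H_s^{-2})$.
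With $H=U\mathrm{diag}(H_s)U^{-1}$, this gives $\Cov(H\tilde y)\preceq C\otimes I$.
Let $\varpi$ be a linear function of $\zeta''$ with covariance $C\otimes I-\Cov(H\tilde y)$.
These matrices are nested in $t$, so $\varpi$ can be extended one block at a time.
Define $q=H\tilde y+\varpi$ and $h^t=Bq^t+z^t$.

This completes the construction and proves (a). It also gives
\begin{equation}\label{eq:covh}
\Cov(h^t,h^s)=C_{ts}(BB^\top+Q)+Q_0 .
\end{equation}

\subsection{Deterministic Bounds}
We have $h=\mathcal B\tilde y$, where $\tilde y$ includes the block $\zeta$.
Since $\|H_s\|\le1$, the norms of $\mathcal B$ and $D\mathcal B$ are at most some $\Lambda\ge2$ that is polynomial in $T$ and $1/\kappa$.
Enlarge $\Lambda$ to exceed $p$, $T$, and $1/\kappa$.
We write $\lesssim$ for an inequality up to a factor $\Lambda^{O(T+1)}$.

Let $\|\cdot\|_*$ be the operator norm after block $(t,s)$ is multiplied by $(9\Lambda)^{s-t}$.
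This norm is submultiplicative.
Since $D\mathcal B$ is strictly block lower triangular, $\|D\mathcal B\|_*\le1/8$.
Suppose that $\|\tilde P\|_*\le2$ up to time $t-1$.
Then $P=I+D\mathcal B\tilde P$ gives $\|P-I\|_*\le1/4$ and $\|G\|_*\le1/4$ up to time $t$.
So $\|\tilde P\|_*\le5/3$ up to time $t$.
By induction, the operator norms of $P,\tilde P,R,\nabla\tilde y,\nabla h$ are all $\lesssim1$ for every $g$.
This proves (e).

For a gate $c=(i,t)$, let $J_c$ be the Jacobian of $(\xi_i,h_i^{t-1})$, and let $f_c''$ be the Hessian of $f_t$ at that point.
For deterministic $u$, differentiating the recursion gives
\begin{align}
\nabla^2\langle u,\tilde y\rangle&=\textstyle\sum_c(u^\top\tilde P)_c\,J_c^\top f_c''J_c,\label{eq:d2}\\
\nabla(u^\top\tilde P)_b&=\textstyle\sum_c(u^\top\tilde P)_c\,R_{c^-b}\nabla D_c .\label{eq:d1}
\end{align}
Taking for $u$ a row of $\mathcal B$ gives the corresponding formulas for $h$ and $R$.
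The matrices obtained by stacking the $J_c$, or the $\nabla D_c$, have norm $\lesssim1$.
It follows from (\ref{eq:d1}) that every row and column of $R$ has a Jacobian of Frobenius norm $\lesssim1$.
By (\ref{eq:d2}), $\|\nabla^2h_e\|_F\lesssim1$ and $\sum_e\|\nabla^2h_e\,x\|^2\lesssim\|x\|^2$.
So the same Frobenius bound holds for the Jacobian of the vector $(J_c\mathcal T\nabla h_e)_c$, for each $e$.

\subsection{Induction on the Response}
Let $\epsilon_t=\mu+\max\|R_{eb}\|_{L^p}$, where $h_e$ has time at most $t$ and $b$ is a gate. Put $\epsilon_{-1}=\mu$.
At stage $t$ we consider gates up to time $t$ and messages $h$ up to time $t-1$.
A family of variables is \emph{small} if its $L^p$ norms are uniformly $\lesssim\epsilon_{t-1}$ in (G), or tend to zero uniformly in (F).

By induction the entries $R_{eb}$ are small.
Their maximum over the gates $b$ in a row is then small, and so is their maximum over a gate column.
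This follows from (\ref{eq:M1}) in (G) and from (\ref{eq:M2}) in (F).

(i) \emph{Gaussian approximation.}
By (\ref{eq:d2}), $\|\nabla^2h_e\|\lesssim\max_b|R_{eb}|$ is small.
Let $F,F'$ be coordinates of the $\xi_i$ or of $h$. Then
\[
\|\nabla\Gamma(F,F')\|\lesssim\mathcal T\|\nabla^2F\|+\|\nabla^2F'\|,
\]
so $\Gamma(F,F')-\Cov(F,F')$ is small by (\ref{eq:P}).
The covariance $\Cov(h_e,\xi_i)=\sum_s\E[R_{e,(i,s)}\nabla_\xi f_s]$ is small.
Together with (\ref{eq:covh}), this shows that $\Gamma(F,F')$ is small for different sites.
At a single site it equals the corresponding covariance of $V^*=(\xi,Z^0,\dots,Z^{t-1})$, up to a small term.

Let $V=(\xi_i,h_i^0,\dots,h_i^{t-1})$ and $V_r=\sqrt rV+\sqrt{1-r}V^*$, with $V^*$ independent of $g$.
For a function $Y$ of $g$, (\ref{eq:S}) and Gaussian integration by parts give
\begin{align}
&\frac d{dr}\E[\psi(V_r)Y]
=\frac1{2\sqrt r}\sum_j\E[\partial_j\psi(V_r)\Gamma(V_j,Y)]\notag\\
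&+\frac12\sum_{j,l}\E\bigl[Y\partial_{jl}\psi(V_r)\{\Gamma(V_j,V_l)-\E V_j^*V_l^*\}\bigr].\label{eq:int}
\end{align}
With $Y=1$, we find that $\E\psi(V_r)-\E\psi(V^*)$ is small if the Hessian of $\psi$ grows at most linearly.
By (\ref{eq:df}), the following are therefore small, uniformly in $r$:
\begin{equation}\label{eq:small}
\E y_c,\qquad \E\partial_hf_s(V_r),\qquad \E y_i^sy_i^{s'}-C^0_{ss'} .
\end{equation}

(ii) \emph{The rows of $G$ have small norms.}
For a unit vector $u$, we have $(Gu)_c=\E[D_c(Ru)_{c^-}]$.
By (\ref{eq:d1}), $\|\nabla(Ru)_e\|\lesssim\max_b|R_{eb}|$.
Thus $(Ru)_{c^-}$ has a small standard deviation.
Since $\E D_c$ is small by (\ref{eq:small}), $(Gu)_c$ is small, uniformly in $u$.
From $y-\tilde y=\E y+G\tilde y$ and (\ref{eq:P}), we conclude that $y_c-\tilde y_c$ is small.

(iii) \emph{The rows of $\Delta$ have small norms.}
Let $u$ be a unit vector on the gates, and put $w=u^\top\tilde P$.
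Then $\E w_b=u_b$, and $\|\nabla w_b\|\lesssim\max_e|R_{eb}|$ by (\ref{eq:d1}). Hence
\begin{equation}\label{eq:w}
w_b-u_b\ \text{is small for every gate }b .
\end{equation}
Fix a gate $c=(i,s)$.
The entries of row $c$ of $\Delta$ at site $i$ are small by (ii) and (\ref{eq:small}).
It remains to show that $\E[y_cY]$ is small for $Y=\langle u,\tilde y\rangle$, when $u$ vanishes at site $i$.

Apply (\ref{eq:int}) with $\psi=f_s$.
The expectation at $r=0$ vanishes, and the second sum is small.
If $V_j$ is a coordinate of $\xi_i$, then
$\Gamma(V_j,Y)=\sum_{s'}w_{(i,s')}\partial_jf_{s'}$ is small by (\ref{eq:w}).
The only other term is $\E[\partial_hf_s(V_r)\Gamma(h_{c^-},Y)]$.
By (\ref{eq:small}) and (\ref{eq:P}), it suffices to show that $\Gamma(h_{c^-},Y)$ has a small gradient.
Put $x=\mathcal T\nabla h_{c^-}$. By (\ref{eq:d2}),
\[
\|\nabla\Gamma(h_{c^-},Y)\|\lesssim\mathcal T\|\nabla^2h_{c^-}\|
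+\Bigl(\sum_bw_b^2\|J_bx\|^2\Bigr)^{1/2}.
\]
The first term is small by (i).
For $b$ at site $i$, $w_b$ is small by (\ref{eq:w}).
For the other $b$, the entries of $J_bx$ are values of $\Gamma$ at different sites, which are small by (i).
Their maximum is small by (\ref{eq:M1}) or (\ref{eq:M2}), and $\|w\|\lesssim1$.
This proves (iii).

(iv) \emph{The next message.}
Put $\varrho=(1+\kappa^2)^{-1/2}$.
By the spectral theorem, $(H_s-\varrho I)^2\preceq\vartheta^{-1}E_sE_s^\top$.
By (iii) and symmetry, the rows and columns of $H_s-\varrho I$ have small norms.
The same then holds for $H-\varrho I$.
Since $\|B\|_{\max}=O(\mu)$, all entries of $(I\otimes B)H$ are small.
Apply (\ref{eq:w}), by homogeneity, to the rows of this matrix.
It shows that $R_{eb}$ is small for messages of time $t$, which closes the induction.

In (G) we have proved $\epsilon_t\le\Lambda^{O(T+1)}\epsilon_{t-1}$, with $\Lambda=(\log N)^{O(1)}$.
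Every small quantity is therefore at most
\[
\mu\exp\{O((\log\log N)^3)\}=o(\kappa^2).
\]
In (F) it is also $o(\kappa^2)$, since $\kappa$ is fixed.

Step (i), applied once more to include $h^T$, gives (d).
For centered $F$ and even $p$, (\ref{eq:S}) gives $\E F^p=(p-1)\E[F^{p-2}\Gamma(F,F)]$.
By H\"older's inequality, $\|F\|_{L^p}^2\le p\|\Gamma(F,F)\|_{L^p}$.
With (i), this proves (c).
It also gives $\|h_e\|_{L^p}=O(\sqrt p)$, and hence $\|y_c\|_{L^p}=O(\sqrt p)$. Finally,
\[
q_c-y_c=[(H-\varrho I)\tilde y]_c+\varrho(\tilde y_c-y_c)+(\varrho-1)y_c+\varpi_c .
\]
The first two terms are small, and the third has $L^p$ norm $O(\kappa^2\sqrt p)$.
The last is Gaussian with variance $C_{tt}-\varrho^2C^0_{tt}+o(\kappa^2)=O(\kappa^2)$.
This proves (b). \qed

\end{document}
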